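# Iterated Communication Actions: Epistemic Planning Is Decidable When Observations May Go Unnoticed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies iteration in a Dynamic Epistemic Logic whose actions need not be noticed by all agents. We assume S5 knowledge, no factual change and no common knowledge operator. We also assume that each agent allows for the others having privately observed any true epistemic formula. We prove that, for any finite set of action models with preconditions of any modal depth, the plans that achieve a given goal form a regular language. The languages obtained are exactly those of partially ordered automata, and the automaton is computable when the initial model is finite. Thus plan existence, which is undecidable under the usual product update, becomes decidable on finite models. So does model checking of concurrent communicating programs with iteration, provided that iteration does not occur inside a knowledge operator. Without this proviso, model checking is undecidable for two agents and a fixed model with eight worlds.

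## 1 Introduction

Dynamic Epistemic Logic describes how actions change what agents know [8, 16]. Epistemic planning asks whether some sequence of given actions achieves an epistemic goal [10]. This is the basic verification problem for epistemic programs with iteration.

Benevides and Lima [9] combined action models with a process calculus in which agents run in parallel and exchange private messages. Their programs are finite, and they leave iteration and model checking for future work. For general action models there is a serious obstacle. Plan existence is undecidable for two S5 agents without factual change [4], and preconditions of modal depth one suffice for undecidability [3]. The known decidable cases restrict the actions or the models. Examples are Boolean preconditions [24], for which the set of plans is regular [5], and commuting accessibility relations [13]. Stabilization is also known for Boolean preconditions and for agents ordered by their information [22].

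*Example.* A teacher tells one student that a meeting is confirmed. She then tells a second student that the first one knows this. In the semantics of [9], an agent who takes no part in a communication believes that nothing happened. The second student therefore ends up believing a contradiction. If knowledge is to remain true, he must allow from the start for communications that he does not notice. Now let the participants keep exchanging statements about each other's knowledge, in loops. Can we still verify the outcome?

We show that we can, and that allowing for unnoticed actions is what makes it possible. Our hypothesis is that any agent may, at any moment, privately observe any true epistemic formula. Under this hypothesis:

1. The plans for a goal form a regular language, for arbitrary action models and even for infinite initial models. We determine exactly which languages occur (Theorem 4.7).
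2. For finite initial models, the automaton is computable (Theorem 4.9). Plan existence and model checking with iteration outside knowledge operators are decidable, and each agent can evaluate a fixed knowledge test over a fixed finite set of actions with finite memory (Corollary 4.10).
3. One iteration inside one knowledge operator makes model checking undecidable (Theorem 4.11).

We place no restriction on the shape of the action models or the depth of their preconditions. The set of reachable epistemic states can be infinite, even up to modal equivalence (Example 4.8).

Comparing histories by what an agent has noticed is standard [14, 15]. With epistemic messages this definition is circular, as Knight, Maubert and Schwarzentruber observed for broadcasts [19]. They resolve the circle for finite trees and for existential announcements. The logics in [6, 7] avoid it by giving up reflexivity. Our message model differs from theirs, and we prove as a preliminary step that its circle has exactly one solution.

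The main argument is inspired by lossy channel systems [2], where unreliability makes verification decidable through Higman's lemma [18]. The way we compute the resulting languages follows Valk and Jantzen [23]. The view of learning as refinement of a model is familiar from [11].

The hypothesis has a price. An agent can never know that a fact is true and that another agent is unaware of it. Our results therefore concern open systems, in which leaks cannot be excluded. We do not treat common knowledge or factual change, and we give no complexity bound.

Sections 2 and 3 introduce epistemic models and action models. Section 4 presents the logic and the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Multi-Agent Epistemic Logic

### 2.1 Language and Semantics

**Definition 2.1.** Let $\Phi$ be a countably infinite set of atoms and $\mathcal A$ a finite set of at least two agents. The *static* formulas are
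$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi .$$
We write $\hat K_a$ for $\neg K_a\neg$. A *model* is a nonempty set with a valuation and an equivalence relation $\sim_a$ for each agent. Satisfaction is defined as usual [16]. We identify a model with its set of points, and subsets carry the induced structure.

We use the following result [17]. Given static formulas $\theta_1,\theta_2$, it is decidable whether some model satisfies $\theta_1$ at one point and $\theta_2$ everywhere. Indeed, this is the satisfiability of $\theta_1\wedge C\theta_2$ in S5 with common knowledge.

**Example 2.2.** Agent 1 is the teacher and agents 2 and 3 are the students. The model $M_0$ has a world $u$ where $p$ is true and a world $v$ where it is false. Only agent 1 distinguishes them.

### 2.2 Existential Formulas

**Definition 2.3.** *Existential* formulas are built from literals, $\top$ and $\bot$ using $\wedge$, $\vee$ and $\hat K_a$. A *flat* formula is a Boolean combination of existential formulas. A *homomorphism over* $P\subseteq\Phi$ is a map between models that preserves each $\sim_a$ and the truth values of the atoms in $P$.

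Such a homomorphism preserves existential formulas over $P$. When $P=\Phi$ we omit it.

Fix a finite $P$. Up to equivalence there are finitely many existential formulas over $P$ of modal depth at most $k$. Let $E_k$ be a computable list of representatives. For points $x,y$, possibly of different models, write:

- $y\preceq_k x$ if every member of $E_k$ true at $y$ is true at $x$;
- $y\equiv_k x$ if $y\preceq_k x$ and $x\preceq_k y$;
- $y\equiv_k^a x$ if they agree on all $\hat K_a\varepsilon$ with $\varepsilon\in E_{k-1}$. For $k=0$ this always holds.

We use three elementary facts.

- **(F1)** $y\equiv_k x$ iff the points agree on $P$ and $y\equiv_k^a x$ for every $a$.
- **(F2)** $x\sim_a x'$ implies $x\equiv_k^a x'$.
- **(F3)** If $y\preceq_{m+1}x$ and $y'\sim_a y$, then $y'\preceq_m x'$ for some $x'\sim_a x$.

For (F3), apply $\hat K_a$ to the conjunction of the members of $E_m$ true at $y'$.

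The *$k$-type* $\chi$ of $y$ is the conjunction of the members of $E_k$ true at $y$ and the negations of the others. Let $\chi^+$ be the conjunction of the former. Let $\chi^a$ be the conjunction of the formulas $\hat K_a\varepsilon$ and $\neg\hat K_a\varepsilon$, with $\varepsilon\in E_{k-1}$, that are true at $y$. The $k$-types can be listed effectively. Every flat formula over $P$ of depth at most $k$ is equivalent to a disjunction of them.

**Definition 2.4.** A model $X$ is *$k$-saturated* if the following holds for every finite $P$, every $m\ge k$, every agent $a$, every $x\in X$ and every point $y$ of any model:

> if $y\preceq_m x$ and $y\equiv_k^a x$, then some $x'\sim_a x$ satisfies $y\preceq_m x'$ and $y\equiv_k x'$.

It is *saturated* if it is $k$-saturated for all $k$.

**Lemma 2.5.** *In a saturated model, $\hat K_a\chi$ is equivalent to $\chi^a\wedge\hat K_a\chi^+$ for every type $\chi$. Hence each static $\varphi$ has a computable flat translation $t(\varphi)$ that is equivalent to it in all saturated models.*

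*Proof.* The forward implication follows from (F2). Conversely, let $\chi$ be the $k$-type of $y$, and let $x$ satisfy $\chi^a\wedge\hat K_a\chi^+$. Choose $x_1\sim_a x$ satisfying $\chi^+$. Then $y\preceq_k x_1$ and $y\equiv_k^a x_1$, so saturation gives an $a$-neighbour satisfying $\chi$.

Let $t$ fix atoms and $\top$ and commute with the Boolean connectives. Put
$$t(K_a\varphi)=\neg\bigvee\{\chi^a\wedge\hat K_a\chi^+:\ \chi\text{ implies }\neg t(\varphi)\},\tag{1}$$
where $\chi$ ranges over the types for the atoms and depth of $t(\varphi)$. ∎

## 3 Action Models

### 3.1 Language and Semantics

**Definition 3.1.** An *action model* $S$ is a finite set of events, with a static precondition $\mathsf{pre}(e)$ for each event and a symmetric, transitive relation $\sim_a$ for each agent. Agent $a$ *notices* $e$ if $e\sim_a e$. Distinct action models have disjoint sets of events, and their events are never related.

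The usual S5 action models are those in which every agent notices every event. For these, the product $X\otimes S$ consists of the pairs $(x,e)$ with $x\models\mathsf{pre}(e)$. Its relations are componentwise and its valuation comes from $X$.

Every $S$ has a *completion* $S^+$ of the usual kind. Add an event $\mathsf{skip}$ with precondition $\top$. For each $a$, put $\mathsf{skip}$ and all events that $a$ does not notice into one new class.

**Definition 3.2.** The *message* $\tau_{ab}(\psi)$ is a single event with precondition $\psi$, noticed by exactly $a$ and $b$. The *observation* $\tau_a(\psi)$ is a single event with precondition $\psi$, noticed only by $a$.

As in [9], a message is required to be true. Sincerity can be imposed on a particular message by giving it the form $K_a\psi$. An observation may be read as a message from a well-informed party outside $\mathcal A$.

### 3.2 Reduction Formulas

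For existential $\varepsilon$, define the static formula $\varepsilon^e$ as follows. Literals and constants are unchanged, the operation commutes with $\wedge$ and $\vee$, and
$$(\hat K_a\varepsilon)^e=\begin{cases}\bigvee_{f\sim_a e}\hat K_a(\mathsf{pre}(f)\wedge\varepsilon^f)&\text{if $a$ notices $e$,}\\ \hat K_a\varepsilon&\text{otherwise.}\end{cases}$$
By induction, $\varepsilon^e$ implies $\varepsilon$. For flat $\theta$, obtain $\theta^e$ by applying the operation to its existential components.

**Lemma 3.3.** *Let $e\in S$ and $X,x\models\mathsf{pre}(e)$. For existential $\varepsilon$, we have $X\otimes S^+,(x,e)\models\varepsilon$ iff $X,x\models\varepsilon^e$.*

*Proof.* Use induction on $\varepsilon$. The case of $\hat K_a$ with $e$ noticed is the definition of the product. If $e$ is not noticed, use that the projection to $X$ and the map $x'\mapsto(x',\mathsf{skip})$ are homomorphisms, and that $(x,e)\sim_a(x,\mathsf{skip})$. ∎

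## 4 Dynamic Epistemic Logic with Iterated Communication Actions

### 4.1 Process Calculus

We add iteration to the calculus of [9]. With $\mathcal A=\{1,\dots,n\}$, processes and programs are
$$\eta::=e\mid\bar c(\psi)\mid c\mid\eta;\eta\mid\eta+\eta\mid\eta^*,\qquad
\pi::=e\mid\eta_1\parallel\dots\parallel\eta_n\mid\pi;\pi\mid\pi+\pi\mid\pi^* .$$
Here $e$ is an event, $\bar c(\psi)$ sends a static formula on channel $c$, and $c$ receives on that channel.

Sequence, choice and iteration have their usual meaning on sets of words. A *run* of a parallel composition interleaves one word from each component. Every output $\bar c(\psi)$ of an agent $a$ must be performed together with an input $c$ of another agent $b$, and conversely. The pair contributes the event $\tau_{ab}(\psi)$.

By the product construction on automata, the runs of $\pi$ form an effectively regular language over a finite set of events. This language is finite if $\pi$ contains no iteration.

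### 4.2 Language

**Definition 4.1.** Formulas are given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid\langle\pi\rangle\varphi .$$
A formula is *star-free* if it contains no iteration.

### 4.3 Semantics

**Definition 4.2.** An *environment* is a set of action models that contains $\tau_a(\psi)$ for every agent $a$ and every static $\psi$.

Fix an environment. All events below, including those in the runs of programs, belong to it. The environment describes what agents allow for, while a program describes what is actually executed.

**Definition 4.3.** A *history tree* over a model $M$ is a set $H$ of sequences $we_1\dots e_r$, with $w\in M$, that contains every $w\in M$ and is closed under nonempty prefixes.

It is itself a model. A history has the valuation of its initial world. We put $h\sim_a h'$ when the initial worlds are $a$-related, and the subsequences of events noticed by $a$ have equal length and are pointwise $a$-related. Finally,
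$$h\models\langle\pi\rangle\varphi\quad\text{iff}\quad h\sigma\in H\text{ and }h\sigma\models\varphi\text{ for some run }\sigma\text{ of }\pi .$$

**Definition 4.4.** A history tree $H$ is a *solution* if, for every $h\in H$ and every event $e$,
$$he\in H\quad\text{iff}\quad H,h\models\mathsf{pre}(e).$$

This condition is circular, because a precondition at $h$ can depend on histories longer than $h$. If we instead admitted only action models that everyone notices, it would be a recursion on length and would give the usual product update.

**Theorem 4.5 (Reduction).** *Every model $M$ has exactly one solution $H$, and $H$ is saturated. For each star-free $\varphi$ one can compute a flat formula $t(\varphi)$, independent of $M$ and of the environment, that is equivalent to $\varphi$ throughout $H$. Moreover, $H,w\models\varphi$ iff $M,w\models t(\varphi)$.*

The proof is in Appendix A. From now on, formulas are evaluated in this solution.

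**Example 4.6.** In the solution over $M_0$, the history $u\,\tau_{12}(p)\,\tau_{13}(K_2p)$ satisfies $K_3K_2p\wedge\neg K_2K_3p$. The first conjunct holds because $K_2p$, once true, remains true (Lemma A.1). The second holds because agent 2 cannot exclude the history $u\,\tau_{12}(p)$.

### 4.4 Regularity, Decidability and Undecidability

For a finite set $\Delta$ of events and a star-free goal $\varphi$, put
$$\mathrm{Plans}(M,w,\Delta,\varphi)=\{\sigma\in\Delta^*:\ w\sigma\in H\text{ and }w\sigma\models\varphi\}.$$
A deterministic finite automaton is *partially ordered* if its only cycles are self-loops. These automata accept exactly the $\mathcal R$-trivial languages [12].

#### 4.4.1 Regularity

**Theorem 4.7.** *For every model $M$, finite or infinite, every $w\in M$, every finite $\Delta$ and every star-free $\varphi$, the language $\mathrm{Plans}(M,w,\Delta,\varphi)$ is accepted by a partially ordered automaton. Conversely, every language accepted by such an automaton is, up to renaming letters, of this form with $M$ finite.*

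The proof is in Appendix B. It cannot proceed by showing that there are finitely many reachable epistemic states.

**Example 4.8.** Take two agents, and a $p$-world $w$ and a $\neg p$-world that only $a$ distinguishes. Take events $e,f,f',g$ with
$$\mathsf{pre}(e)=p,\qquad\mathsf{pre}(f)=\mathsf{pre}(f')=p\wedge\hat K_b\neg p,\qquad\mathsf{pre}(g)=\neg p .$$
The $a$-classes are $\{e\},\{f,f'\},\{g\}$, and the $b$-classes are $\{e,f\},\{f',g\}$.

After $r$ ordinary updates by $e$, the model is a path with its $\neg p$-world at distance $2r+1$ from the actual world. The preconditions are existential, so Lemma A.1 gives the same existential truths at the history $we^r$. These histories are therefore pairwise inequivalent.

#### 4.4.2 Decidability

**Theorem 4.9.** *When $M$ is finite, the automaton of Theorem 4.7 can be computed from $M,w,\Delta$ and $\varphi$.*

The proof is in Appendix C.

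**Corollary 4.10.** *For finite initial models, the following hold.*

1. *Plan existence for star-free goals is decidable.*
2. *It is decidable whether $w\models\varphi$, for formulas in which no iteration occurs in the scope of a knowledge operator.*
3. *Given a finite $\Delta$, a star-free $K_a\varphi$ and an initial $a$-class, one can compute a finite automaton that evaluates $K_a\varphi$ on all histories over $\Delta$ starting in that class. It reads only the $a$-classes of the events that $a$ notices.*

*Proof.* Item 1 is an emptiness test.

For item 2, let $\Delta$ contain the events of all runs of the programs in $\varphi$. Build the automaton of Appendix B with $P$ and $k$ large enough for the translations of all star-free subformulas. Its reachable states other than the sink form a finite transition system. The state reached by $\sigma$ determines which events are executable at $w\sigma$ and which star-free subformulas hold there. The remaining subformulas are evaluated bottom-up, using for $\langle\pi\rangle$ the product with an automaton for the runs of $\pi$.

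For item 3, take the union of the plan languages for $K_a\varphi$ over the initial class. Erase the events that $a$ does not notice, replace the others by their classes, and determinize. The truth of $K_a\varphi$ depends only on the resulting word. ∎

#### 4.4.3 Undecidability

**Theorem 4.11.** *Suppose that the environment contains all messages between two agents $a\neq b$. There is a fixed model with eight worlds on which model checking is undecidable for formulas $\hat K_b(\theta\wedge\langle\pi\rangle\psi)$. This holds with $\theta$ Boolean, $\psi$ flat, and $\pi$ a program of such messages with one iteration.*

The proof is in Appendix D.

## 5 Conclusions

We added iteration to a logic of concurrent communication in which agents allow for unnoticed private observations. Without common knowledge and factual change, every finite set of actions then has regular, indeed $\mathcal R$-trivial, plan languages. On finite models these are computable, whatever the action models and their preconditions. Verification remains decidable as long as iteration stays outside the knowledge operators.

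Several questions remain. Our algorithm gives no useful complexity bound. The compactness argument of Appendix C does not extend directly to common knowledge, because the paths witnessing its failure may grow with the plan. It would also be useful to know how far the supply of unnoticed observations can be reduced.

## Appendix A. Reduction Proof

The first lemma includes a form of the familiar fact that positive knowledge of unchanging facts is never lost [14].

**Lemma A.1.** *Let $H$ be a history tree over $M$, let $he\in H$, and let $\varepsilon$ be existential.*

1. *If $he\models\varepsilon$, then $h\models\varepsilon$.*
2. *For $w\in M$, we have $H,w\models\varepsilon$ iff $M,w\models\varepsilon$.*
3. *If $H$ is a solution, then $he\models\varepsilon$ iff $h\models\varepsilon^e$.*

*Proof.* Each item is an induction on $\varepsilon$, and only the case $\hat K_a\delta$ needs attention.

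If $a$ does not notice $e$, then $he\sim_a h$, which settles items 1 and 3. Otherwise, the $a$-neighbours of $he$ are the histories $h'f\rho$ in $H$ with $h'\sim_a h$, $f\sim_a e$, and $\rho$ unnoticed by $a$. For item 1, the induction hypothesis moves $\delta$ from $h'f\rho$ back to $h'$. For item 3, item 1 lets us take $\rho$ empty, and the induction hypothesis applies to $h'f$.

For item 2, the $a$-neighbours of $w$ are the histories $w'\rho$ with $w'\sim_a w$ and $\rho$ unnoticed by $a$. Again we may take $\rho$ empty. ∎

Say that a model $X$ *admits observations* if, for each observation $e$ and each $x\models\mathsf{pre}(e)$, there is a designated point $xe$ such that $xe\models\varepsilon$ iff $x\models\varepsilon^e$, for all existential $\varepsilon$.

**Lemma A.2.** *Let $X$ admit observations and be $j$-saturated for all $j<k$. Let $x\in X$ and $m\ge k$, and suppose that $y\preceq_m x$ and $y\equiv_k^a x$. Then finitely many observations by agents other than $a$ lead from $x$ to a point $x'$ with $y\preceq_m x'$ and $y\equiv_k x'$.*

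*Proof.* We first describe one step. Suppose that $y\preceq_m x$ and $y\equiv_j x$, with $j<k$, and let $b\ne a$. Put
$$\psi=\bigwedge\{\neg\delta:\ \delta\in E_j,\ y\not\models\hat K_b\delta\},\qquad e=\tau_b(\psi).$$
The formula $\psi$ is flat, has depth at most $j$, and holds at all $b$-neighbours of $y$. So it holds at $x$, and $xe$ is defined.

We claim the following for existential $\varepsilon$ over $P$ of depth $d\le m$:

> if $y_1\sim_b y$, $x_1\sim_b x$, $y_1\preceq_d x_1$ and $y_1\models\varepsilon$, then $x_1\models\varepsilon^e$.

Use induction on $\varepsilon$. Literals and formulas $\hat K_c\delta$ with $c\ne b$ are unchanged by the operation, and $\wedge,\vee$ are immediate. For $\hat K_b\delta$, choose $y_2\sim_b y$ satisfying $\delta$. By (F3), some $b$-neighbour of $x$ lies $\preceq_{m-1}$-above $y_2$. By (F2), that neighbour is $\equiv_j^b$-equivalent to $y_2$. Since $j\le m-1$, $j$-saturation gives $x_2\sim_b x$ with $y_2\preceq_{m-1}x_2$ and $y_2\equiv_j x_2$. Then $x_2\models\psi$, and $x_2\models\delta^e$ by induction. This proves the claim.

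Consequently $y\preceq_m xe\preceq_m x$. In particular, every agreement between $x$ and $y$ on a member of $E_m$ is retained. If $\delta\in E_j$ and $y\not\models\hat K_b\delta$, then $\psi\wedge\delta^e$ is contradictory, so $xe\not\models\hat K_b\delta$. Thus $y\equiv_{j+1}^b xe$.

Perform this step for each $b\ne a$. By (F1), we reach a point that is $\equiv_{j+1}$-equivalent to $y$. Initially $y\equiv_0 x$, so repeating this for $j=0,\dots,k-1$ proves the lemma. ∎

**Translation and uniqueness.** Let $H$ be a solution. It admits observations by Lemma A.1. Observations by other agents keep a history in its $a$-class, so Lemma A.2 and induction on $k$ show that $H$ is saturated.

Extend the translation of Lemma 2.5 to star-free formulas. Keep the Boolean clauses and (1), and put
$$t(\langle e\rangle\varphi)=t\big(\mathsf{pre}(e)\wedge t(\varphi)^e\big).$$
The argument on the right is static, so this is well defined. A star-free program is translated by applying this clause along each run and taking the disjunction over its finitely many runs. Lemmas 2.5 and A.1 show that $\varphi$ and $t(\varphi)$ are equivalent in $H$, and that $H,w\models\varphi$ iff $M,w\models t(\varphi)$. In particular,
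$$we_1\dots e_r\in H\quad\text{iff}\quad M,w\models t(\langle e_1\rangle\cdots\langle e_r\rangle\top).$$
Hence there is at most one solution.

**Existence.** Let $I(Y,y)$ be the set of existential formulas true at $y$ in $Y$, and let $\Omega$ be the set of all such sets. Make $p$ true at $x\in\Omega$ when $p\in x$. Put $x\sim_a x'$ when they contain the same formulas of the form $\hat K_a\varepsilon$.

By induction, $\Omega,x\models\varepsilon$ iff $\varepsilon\in x$. For the modal step, a witness $y'\sim_a y$ gives the neighbour $I(Y,y')$ of $I(Y,y)$. Conversely, if $\delta\in x'$ and $x'\sim_a x$, then $\hat K_a\delta$ belongs to $x'$ and hence to $x$.

For $e\in S$ and $\Omega,x\models\mathsf{pre}(e)$, define $xe=I(\Omega\otimes S^+,(x,e))$. By Lemma 3.3,
$$\Omega,xe\models\varepsilon\quad\text{iff}\quad\Omega,x\models\varepsilon^e.\tag{2}$$

**Lemma A.3.** *$\Omega$ is saturated.*

*Proof.* Let $y\in Y$ and $x\in\Omega$, with $y\preceq_m x$, $y\equiv_k^a x$ and $m\ge k$. Let $Z$ consist of the pairs in $Y\times\Omega$ that agree on $P$. Give it componentwise relations and the valuation of the second component. Put $z=(y,x)$. Form $N$ from the disjoint union of $Z$ and $\Omega$ by merging the $a$-classes of $z$ and $x$.

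The inclusion $\Omega\to N$ is a homomorphism. So is the map $N\to\Omega$ that projects $Z$ and fixes $\Omega$. Therefore points of $\Omega$ satisfy the same existential formulas in both models. In particular, $x'=I(N,z)$ is $a$-related to $x$ in $\Omega$.

Induction on $d$ using (F3) shows that $y_1\preceq_d x_1$ implies $y_1\preceq_d(y_1,x_1)$. Thus $y\preceq_m x'$.

Finally, we show by induction that an existential formula over $P$ of depth at most $k$, true at $(y_1,x_1)$ in $N$, is true at $y_1$. Consider $\hat K_c\delta$. A witness in $Z$ projects to a witness in $Y$. If the witness is in $\Omega$, then $c=a$, $y_1\sim_a y$, and $\Omega,x\models\hat K_a\delta$. Since $y\equiv_k^a x$, the formula holds at $y$ and hence at $y_1$. So $x'\preceq_k y$, and $y\equiv_k x'$. ∎

Define a history tree $H$ and a map $\iota:H\to\Omega$ by recursion. Put $\iota(w)=I(M,w)$. Admit $he$ exactly when $\Omega,\iota(h)\models\mathsf{pre}(e)$, and then put $\iota(he)=\iota(h)e$. We prove two properties.

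**(a)** *If $h\sim_a h'$, then $\iota(h)\sim_a\iota(h')$.*

Use induction on the total length. The claim holds for initial worlds. By (2), a final event unnoticed by $a$ does not change the $a$-class in $\Omega$ and can be removed. If both final events are noticed, they are $a$-related, and so are the preceding histories. Then (2) reduces $\hat K_a\varepsilon$ at both to the same disjunction of $\hat K_a$-formulas.

**(b)** *If $\psi$ is static and $\iota(h)\models\hat K_a\psi$, then $\iota(h')\models\psi$ for some $h'\sim_a h$.*

Use induction on the length of $h$, for all $\psi$ simultaneously. By Lemmas A.3 and 2.5 we may assume that $\psi$ is a $k$-type $\chi$. Then $\iota(h)\models\chi^a\wedge\hat K_a\chi^+$. We first find $h_0\sim_a h$ with $\iota(h_0)\models\chi^+$.

- If $h\in M$, take a witness in $M$.
- If $h=ge$ and $a$ does not notice $e$, apply the induction hypothesis to $g$ and $\chi^+$.
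- If $h=ge$ and $a$ notices $e$, then (2) gives $\iota(g)\models\hat K_a(\mathsf{pre}(f)\wedge(\chi^+)^f)$ for some $f\sim_a e$. The induction hypothesis gives a witness $g'\sim_a g$. Take $h_0=g'f$.

By (a), $\iota(h_0)\models\chi^a$. Lemma A.2, applied in $\Omega$, gives a sequence $\rho$ of observations by other agents with $\iota(h_0\rho)\models\chi$. Since $h_0\rho\sim_a h$, this proves (b).

Properties (a) and (b) imply, by induction, that $h$ and $\iota(h)$ satisfy the same static formulas. Therefore $H$ is a solution, and Theorem 4.5 follows. ∎

## Appendix B. Regularity Proof

Fix $M,w,\Delta,\varphi$ and the solution $H$. Write $\mathsf{pre}^\flat(f)=t(\mathsf{pre}(f))$, and $\mathsf{pre}^\flat(\mathsf{skip})=\top$. Choose $P$ and $k$ to cover the atoms and depths of $t(\varphi)$ and of $\mathsf{pre}^\flat(f)$, for all $f$ in the action models that meet $\Delta$.

A *letter* is a pair $(e,\chi)$, where $e\in\Delta$ and $\chi$ is a $k$-type implying $\mathsf{pre}^\flat(e)$. There are finitely many letters. The plan languages need not be closed under deleting events, but we will express them through languages of letters that are closed under deletion.

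**Definition B.1.** Let $y\in Y'\subseteq Y$, and let $e\in S$. The model $Y$ *supports* $(e,\chi)$ *on* $Y'$ if $Y,y\models\chi$ and there is a map $\lambda:Y'\to S^+$ such that:

- $\lambda$ preserves every $\sim_a$;
- $\lambda(y)=e$;
- $Y,z\models\mathsf{pre}^\flat(\lambda(z))$ for every $z\in Y'$.

For $\varepsilon\in E_k$, an *$\varepsilon$-certificate* for a word $\gamma_1\dots\gamma_r$ of letters is a chain of models
$$Y_1\supseteq Y_2\supseteq\dots\supseteq Y_{r+1}\ni y$$
such that:

- there is a homomorphism over $P$ from $Y_1$ to $M$ sending $y$ to $w$;
- $Y_i$ supports $\gamma_i$ on $Y_{i+1}$ for each $i\le r$;
- $Y_{r+1},y\models\varepsilon$.

Let $L_\varepsilon$ be the set of words that have an $\varepsilon$-certificate. By a *subword* we mean a subsequence, not necessarily contiguous.

**Lemma B.2.** *$L_\varepsilon$ is closed under subwords.*

*Proof.* To delete $\gamma_i$, delete $Y_i$. If $i>1$, restrict the map for $\gamma_{i-1}$ to $Y_{i+1}$. If $i=1$, restrict the homomorphism to $Y_2$. ∎

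The next lemma is the central step.

**Lemma B.3.** *Suppose that $h_i=we_1\dots e_i\in H$ for $0\le i\le r$, and let $\chi_i$ be the $k$-type of $h_{i-1}$. For $\varepsilon\in E_k$,*
$$h_r\models\varepsilon\quad\text{iff}\quad(e_1,\chi_1)\dots(e_r,\chi_r)\in L_\varepsilon .$$

*Proof. From right to left.* Suppose that $Y$ supports a letter on $Y'$ through $\lambda$. Let $z\in Y'$ with $f=\lambda(z)\ne\mathsf{skip}$, and let $h\in H$ satisfy
$$(Y,z)\preceq_{k+d}h\qquad\text{and}\qquad(Y,z)\equiv_k h.$$
Then $h\models\mathsf{pre}^\flat(f)$, so $hf\in H$. We claim that every existential $\delta$ over $P$ of depth at most $d$ that is true at $(Y',z)$ is true at $hf$.

Use induction on $\delta$, for all $z,h,d$. Only $\delta=\hat K_a\delta'$ needs attention.

- Suppose that $a$ does not notice $f$. Then $\delta$ passes from $(Y',z)$ to $(Y,z)$ by inclusion, then to $h$, and then to $hf\sim_a h$.
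- Suppose that $a$ notices $f$. Choose $z'\sim_a z$ with $Y',z'\models\delta'$, and put $f'=\lambda(z')$. Then $f'\sim_a f$ in $S$. By (F3), (F2) and saturation of $H$, there is $h'\sim_a h$ with $(Y,z')\preceq_{k+d-1}h'$ and $(Y,z')\equiv_k h'$. By induction $h'f'\models\delta'$, and $h'f'\sim_a hf$.

Now take a certificate. We show by induction on $i$ that $(Y_{i+1},y)\preceq_d h_i$ for all $d$. For $i=0$, use the homomorphism to $M$ and Lemma A.1. For the step, $(Y_i,y)$ and $h_{i-1}$ both satisfy $\chi_i$, so the claim applies. Hence $h_r\models\varepsilon$.

*From left to right.* We use finite rooted trees with a valuation and with edges labelled by agents. Such a tree is a model in which $\sim_a$ is generated by the $a$-edges. A subtree containing the root is an induced submodel. A map into a model is a homomorphism as soon as it respects edges and valuations.

Suppose that $g:T\to H$ is a homomorphism and that $g(z)$ satisfies an existential formula. By induction on the formula, we can attach finitely many nodes below $z$, and extend $g$, so that $z$ satisfies it too. Call this *adding witnesses*.

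We construct trees $T_{r+1}\subseteq\dots\subseteq T_1$ with a common root $y$, and homomorphisms $g_i:T_i\to H$ with $g_i(y)=h_{i-1}$. For $T_{r+1}$, start with a root mapped to $h_r$ and add witnesses for $\varepsilon$.

Given $T_{i+1}$ and $g_{i+1}$, define $g_i$ and $\lambda$ on $T_{i+1}$ from the root downwards. We maintain that
$$g_i(z)\lambda(z)\text{ is a prefix of }g_{i+1}(z),$$
reading $\mathsf{skip}$ as the empty word. At the root put $g_i(y)=h_{i-1}$ and $\lambda(y)=e_i$.

Let $z'$ be a child of $z$ along an $a$-edge. Since $g_{i+1}(z')\sim_a g_{i+1}(z)$, we can cut $g_{i+1}(z')$ according to the events that $a$ notices.

- If $a$ notices $\lambda(z)$, then $g_{i+1}(z')$ has a prefix $h'f$ with $h'\sim_a g_i(z)$ and $f\sim_a\lambda(z)$. Put $g_i(z')=h'$ and $\lambda(z')=f$.
- Otherwise, including when $\lambda(z)=\mathsf{skip}$, it has a prefix $h'\sim_a g_i(z)$. Put $g_i(z')=h'$ and $\lambda(z')=\mathsf{skip}$.

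Both maps respect edges. The map $g_i$ respects valuations, because taking a prefix does not change the initial world. Also $g_i(z)\models\mathsf{pre}^\flat(\lambda(z))$, since $g_i(z)\lambda(z)\in H$.

Obtain $T_i$ by adding, at each $z\in T_{i+1}$, witnesses for all members of $E_k$ true at $g_i(z)$. As $g_i$ is a homomorphism, $(T_i,z)\equiv_k g_i(z)$ for all these $z$. Thus $T_i$ supports $(e_i,\chi_i)$ on $T_{i+1}$.

Finally, compose $g_1$ with the map sending a history to its initial world. This gives the required homomorphism to $M$. ∎

**The automaton.** By Higman's lemma [18], a subword-closed language over a finite alphabet consists of the words that avoid some finite set of subwords. So each $L_\varepsilon$ is regular and has finitely many residuals $u^{-1}L_\varepsilon=\{v:uv\in L_\varepsilon\}$.

Take as states a rejecting sink and the tuples of residuals indexed by $\varepsilon\in E_k$. The initial state is $(L_\varepsilon)_\varepsilon$. A tuple *has type* $\chi$ if its components containing the empty word are exactly those indexed by the members of $E_k$ that $\chi$ makes true.

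On input $e$, if the current tuple has a type $\chi$ implying $\mathsf{pre}^\flat(e)$, take the residual of each component by $(e,\chi)$. Otherwise go to the sink. Accept the tuples whose type implies $t(\varphi)$.

By Lemma B.3 and induction on $\sigma$, the automaton avoids the sink exactly when $w\sigma\in H$, and its state then has the type of $w\sigma$. So it accepts $\mathrm{Plans}(M,w,\Delta,\varphi)$. By Lemma B.2, each transition can only shrink each residual. The automaton is therefore partially ordered.

**The converse.** Take a partially ordered automaton with states $Q$, all reachable from the initial state, and write $q\cdot x$ for its transitions. Let $M$ have worlds $Q\cup\{w\}$, with distinct valuations and universal relations. Identify each world with a conjunction of literals that describes it.

Let $U_q$ consist of $w$ and the states reachable from $q$, including $q$. These sets are distinct, and $U_{q\cdot x}\subseteq U_q$. Put
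$$\kappa_q=\bigwedge_{u\in U_q}\hat K_a u\ \wedge\bigwedge_{u\notin U_q}\neg\hat K_a u,\qquad
\psi_x=\bigvee_{q\in Q}\Big(\kappa_q\wedge\bigvee U_{q\cdot x}\Big).$$
Represent $x$ by $\tau_a(\psi_x)$, padding with conjuncts $\top$ to keep these events distinct.

Initially $\kappa_q$ holds for the initial state $q$. At a history from $w$ satisfying $\kappa_q$, the event for $x$ is executable, and by Lemma A.1 it leads to $\kappa_{q\cdot x}$. Take as goal the disjunction of the $\kappa_q$ for accepting $q$. This completes the proof of Theorem 4.7. ∎

## Appendix C. Decidability Proof

Let $M$ be finite. It suffices to compute an automaton for each $L_\varepsilon$. Higman's lemma does not provide one, so we need a test for inclusion of certain infinite languages in $L_\varepsilon$.

A *pattern* is a finite concatenation $\gamma_1\dots\gamma_r$ of items, each of which is a letter or has the form $\Gamma^*$ for a nonempty set $\Gamma$ of letters. Every subword-closed language is a finite union of languages of patterns. This follows from [1], where such languages are shown to be finite unions of products of optional letters and factors $\Gamma^*$.

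Extend $\varepsilon$-certificates to patterns by the following clause:

> if $\gamma_i=\Gamma^*$, then $Y_i$ supports every letter of $\Gamma$ on $Y_i$ itself.

**Lemma C.1.** *A pattern has an $\varepsilon$-certificate iff every word matching it belongs to $L_\varepsilon$.*

*Proof.* Given a certificate for the pattern and a matching word, repeat the model of each starred item once for each letter used from that item, deleting it if none is used. Restricting maps where necessary gives a certificate for the word.

Conversely, suppose that all matching words belong to $L_\varepsilon$. Form a linear order $J$ as follows. Each letter item contributes one position carrying that letter. Each item $\Gamma^*$ contributes a block ordered like the *negative* integers, in which every letter of $\Gamma$ occurs infinitely often and no other letter occurs. Add a last position $\infty$.

We seek a model with a point $y$, a homomorphism over $P$ to $M$ sending $y$ to $w$, subsets $Z_j\ni y$ for $j\in J$, and finite-valued maps $\lambda_j$ for $j\ne\infty$. We require:

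- $Z_j\supseteq Z_{j'}$ whenever $j<j'$;
- whenever $j<j'$, the model $Z_j$ supports the letter at $j$ on $Z_{j'}$, through the restriction of $\lambda_j$;
- $Z_\infty,y\models\varepsilon$.

These are first-order conditions, using unary predicates for the subsets and for the fibres of the maps. Any finitely many of them mention finitely many positions. Together with the positions of all letter items, these spell a word matching the pattern. A certificate for that word satisfies the conditions, after extending its maps arbitrarily. By first-order compactness, all the conditions hold in a single model.

For a letter item at position $j$, put $Y_i=Z_j$. For a starred item, let $Y_i$ be the union of the $Z_j$ in its block. Put $Y_{r+1}=Z_\infty$. These sets form a decreasing chain. The map of a letter item works on every later $Z_{j'}$, and hence on the union of any chain of them.

It remains to treat a starred item. Its sets $Z_j$ increase as $j$ decreases. An existential formula has finitely many witnesses, so it holds at $z$ in $Y_i$ iff it holds at $z$ in $Z_j$ for all sufficiently small $j$ in the block. Since $E_k$ is finite, each $z\in Y_i$ has the following two properties for all but finitely many $j$ in the block:

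- $z\in Z_{j+1}$;
- $z$ has the same $k$-type in $Z_j$ as in $Y_i$.

Fix $(e,\chi)\in\Gamma$. Applying this to $y$ shows that $Y_i,y\models\chi$. Choose a nonprincipal ultrafilter on the positions of the block that carry $(e,\chi)$, and let $\lambda(z)$ be the limit of $\lambda_j(z)$ along it. The limit exists because the completed action model is finite.

Each requirement on $\lambda$ in Definition B.1 concerns at most two points. With preconditions evaluated in $Y_i$, it holds for $\lambda_j$ at all but finitely many of these positions. It therefore holds for $\lambda$. So $Y_i$ supports $(e,\chi)$ on itself. ∎

**Lemma C.2.** *It is decidable whether a pattern has an $\varepsilon$-certificate.*

*Proof.* A certificate consists of one model $Y_1$, finitely many subsets, and finitely many maps into fixed finite sets. Introduce fresh atoms for the subsets and for the fibres of the maps.

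Boolean formulas say that the subsets are nested, that the fibres define maps, and that the map into $M$ respects $P$. Preservation of $\sim_a$ is expressed by implications $q\to K_a(q_1\vee\dots\vee q_s)$, relativized to the domain of the map. Truth in $Y_i$ is expressed by relativizing all modalities to the atom for $Y_i$.

We obtain a static formula required at $y$ and a static formula required everywhere. Their joint satisfiability is decidable, as recalled in Section 2.1. ∎

**Proof of Theorem 4.9.** Enumerate pairs $(U,F)$, where $U$ is a finite set of patterns and $F$ is a finite set of words. Stop when all of the following hold:

1. every pattern in $U$ has an $\varepsilon$-certificate;
2. no word in $F$ has an $\varepsilon$-certificate;
3. every word with no subword in $F$ matches a pattern in $U$.

The first two conditions are decidable by Lemma C.2. The third is an inclusion between regular languages.

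If the search stops, $L_\varepsilon$ is the union of the languages of the patterns in $U$. One inclusion follows from condition 1 and Lemma C.1. The other follows from conditions 2 and 3 and Lemma B.2.

The search does stop. Higman's lemma supplies a finite set $F$ of minimal words outside $L_\varepsilon$. The decomposition into patterns supplies $U$, whose members have certificates by Lemma C.1.

Thus we can compute the minimal automaton of every $L_\varepsilon$, and from these the automaton of Appendix B. ∎

## Appendix D. Undecidability Proof

We reduce from Post's Correspondence Problem [21]. Given morphisms $g,h$ that map each index to a nonempty binary word, it asks whether $g(v)=h(v)$ for some nonempty index word $v$. The technique of shortening paths by announcements comes from [20] and is also used in [3].

Name the eight valuations of three atoms $\mathit{in},\mathit{out},\ell_0,\ell_1,f_1,f_2,f_3,f_4$, and read them as conjunctions of literals. Let $M_8$ have these valuations as worlds, with universal relations, and fix any $w\in M_8$. Put
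$$F_i=\hat K_a f_i,\qquad N_i=\hat K_a\big(\mathit{out}\wedge\hat K_b(\mathit{in}\wedge F_i)\big).$$
Use the following messages between $a$ and $b$. Their contents are written in negation normal form, and so are existential.

| Message | Content |
|---|---|
| $\mathsf{clean}$ | $\neg\mathit{in}\vee\big(F_1\wedge F_2\wedge F_3\wedge F_4\wedge\hat K_a(\ell_0\vee\ell_1)\big)$ |
| $\mathsf{pop}_i(x)$, for $i=1,2$ and $x=0,1$ | $\neg f_i\vee\hat K_a\ell_{1-x}\vee N_i$ |
| $\mathsf{pop}_i$, for $i=3,4$ | $\neg f_i\vee N_i$ |

For an index $j$, the sequence $B_j$ performs $\mathsf{pop}_1$ along the letters of $g(j)$ and $\mathsf{pop}_2$ along those of $h(j)$. It then performs $\mathsf{pop}_3$ exactly $|g(j)|$ times and $\mathsf{pop}_4$ exactly $|h(j)|$ times. Let $B'_j$ omit one $\mathsf{pop}_3$ and one $\mathsf{pop}_4$. Put
$$\pi=\mathsf{clean};\Big(\sum_jB'_j\Big);\Big(\sum_jB_j\Big)^*,\qquad\psi=\neg F_1\wedge\neg F_2\wedge F_3\wedge F_4 .$$
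Each nonempty index word $v$ determines a run $\sigma_v$, and all runs arise in this way. We show that
$$w\models\hat K_b(\mathit{in}\wedge\langle\pi\rangle\psi)\quad\text{iff}\quad\text{the instance has a solution.}$$

Apply the operation $\theta\mapsto\mathsf{pre}(e)\wedge\theta^e$ to $\psi$, backwards along $\sigma_v$, and call the result $\psi_v$. Since the preconditions are existential, $\psi_v$ is flat. By Lemma A.1 it is equivalent to $\langle\sigma_v\rangle\psi$ in $H$.

Only the modalities of $a$ and $b$ occur, so this operation is also the usual reduction for public announcements. Thus, in any model, $\psi_v$ says that the current world survives the successive deletion of worlds that falsify the messages, and satisfies $\psi$ afterwards.

Call an $a$-class a *node*. A node $X'$ is a *successor* of $X$ if an $\mathit{out}$-world of $X$ is $b$-related to an $\mathit{in}$-world of $X'$. A node *has flag $i$* if it contains an $f_i$-world. After $\mathsf{clean}$, only flags are deleted. The message $\mathsf{pop}_i$ deletes flag $i$ from a node exactly when no successor has that flag. The message $\mathsf{pop}_i(x)$ also requires that the node contain no $\ell_{1-x}$-world.

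**From the formula to a solution.** If the formula holds, some point of a model satisfies $\mathit{in}\wedge\psi_v$ for some $v$. Call its node the root. After $\mathsf{clean}$, every node reachable from the root has all four flags and contains an $\ell_0$-world or an $\ell_1$-world.

By induction on $s$, a flag that survives $s$ messages $\mathsf{pop}_3$ lies at the start of a walk with $s$ edges, and likewise for $\mathsf{pop}_4$. Since $F_3\wedge F_4$ holds at the end, there is a walk $X_m,\dots,X_1$ from the root $X_m$, where $m=\max(|g(v)|,|h(v)|)$.

Choose $x_j$ so that $X_j$ contains an $\ell_{x_j}$-world. The node $X_j$ can lose flag 1 only through $\mathsf{pop}_1(x_j)$ and, if $j>1$, only after $X_{j-1}$ has lost it. The root does lose flag 1, so $x_1\dots x_m$ is a subword of $g(v)$. Likewise, it is a subword of $h(v)$. By the choice of $m$, we get $g(v)=h(v)$.

**From a solution to the formula.** Suppose that $g(v)=h(v)=x_1\dots x_m$. Form nodes $X_1,\dots,X_m$, where $X_j$ contains one world of each sort $\mathit{in},\mathit{out},\ell_{x_j},f_1,\dots,f_4$. For $j>1$, put the $\mathit{out}$-world of $X_j$ and the $\mathit{in}$-world of $X_{j-1}$ in one $b$-class. All other classes are singletons. Let $y$ be the $\mathit{in}$-world of $X_m$. Finally, add a disjoint copy of $M_8$ and merge its $b$-class with that of $y$.

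The copy of $M_8$ is not reachable from any $X_j$ by successors. The message $\mathsf{clean}$ leaves the chain unchanged, and the $j$-th pop for flag $i$ removes that flag from $X_j$ and from no other node of the chain. Flags 1 and 2 are popped $m$ times, and flags 3 and 4 are popped $m-1$ times. Hence $y\models\mathit{in}\wedge\psi_v$.

Let $\chi$ be the type of $y$ over the three atoms, at the depth of $\psi_v$. The valuation map to $M_8$ is a homomorphism, so every existential formula $\hat K_b\delta$ over these atoms that is true at $y$ is true at $w$. The converse holds because $y$ is $b$-related to the copy of $M_8$. Therefore $M_8,w\models\chi^b\wedge\hat K_b\chi^+$.

By Lemmas A.1 and 2.5, $H,w\models\hat K_b\chi$. Since $\chi$ implies $\mathit{in}\wedge\psi_v$, we conclude that $w\models\hat K_b(\mathit{in}\wedge\langle\pi\rangle\psi)$. This proves Theorem 4.11. ∎
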